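# SMOOTHING THE VALUE OF A LARGE ZERO-SUM SEQUENTIAL GAME AT LOGARITHMIC COST

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that the value of a finite two-player zero-sum sequential game with $N$ leaves, viewed as a function of the leaf payoffs, is within $\epsilon$ of a function whose gradient is $(2\ln N)/\epsilon$-Lipschitz from $\ell_\infty$ to $\ell_1$. This gradient is the distribution of play of an $\epsilon$-equilibrium. The information structure is arbitrary, provided that each player's set of mixed strategies is compact and convex. For maps defined on all real payoff vectors, the order $\ln N$ is optimal in the worst case, whereas smoothing with one prox function per player requires order $N$ on some trees.

## 1. Introduction

The maximum of $N$ numbers has a very good smoothing. The log-sum-exp function approximates it within $\epsilon$, its gradient is an $\epsilon$-optimal distribution, and this distribution is $(\ln N)/\epsilon$-Lipschitz in the data. These facts underlie Nesterov's method for matrix games [14] and much of online learning [3].

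Hoda, Gilpin and Peña [9] carried the technique to sequential games by lifting prox functions from simplices to each player's realization polytope. Their constants grow at least like $k^t$, where $t$ is the number of moves of a player and $k$ is the number of parallel information sets. Later work [10, 7, 6] reduced the constant to the logarithm of the number of reduced pure strategies, which is optimal for prox functions [6, 18]. That logarithm can still be linear in the size of the tree.

We ask whether this loss is inherent in the game. Does the *value* of a sequential game have a smoothing as good as log-sum-exp? Can approximate equilibria be chosen so that the resulting play is as stable as a softmax? These questions arise whenever leaf payoffs are estimated, learned [11] or changing [2], since exact equilibrium play is discontinuous in the payoffs. In Section 3 we prove that no pair of prox functions, lifted or otherwise, can achieve this: on a tree of depth two, the Lipschitz constant is $\Omega(N/\epsilon)$.

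Our main result, in Section 4, answers both questions affirmatively, with constant $(2\ln N)/\epsilon$. It needs no bound on the depth or on the payoffs, and it does not need perfect recall. The smoothing weights each player's lifted entropy by the probability that the opponent and chance lead to the information set. This regularizer is not ours. It is the reward transformation of Perolat et al. [15], later used for Stratego [16], the MiniMaxEnt objective of Sokota et al. [17], and the bidilated regularizer of Liu, Farina and Ozdaglar [12]. Its small bias is known, as is uniqueness of its solution under perfect recall. The stability estimate is, to our knowledge, new.

The obstacle is that the weights can be arbitrarily small, so the usual argument through strong convexity gives no useful constant. We avoid it by comparing two equilibria through the two *crossed* profiles, in which each player keeps the strategy from a different equilibrium. The cut-and-paste identity of communication complexity [1] then transfers the estimate without loss.

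In Section 5 we draw consequences. For uniform games the constant is at most $2t\ln n$, where $n$ is the number of choices at a move, and $k$ disappears. The value of a game with adversarially changing payoffs can be tracked at the optimal rate $\sqrt{T\ln N}$. General-sum games with perfect recall have approximate extensive-form correlated equilibria with similarly stable play. We also show that the logarithm is necessary, and that the theorem extends neither to strategies off the path of play nor to third derivatives.

These are results on approximation and stability. Evaluating the smoothing means solving a regularized game, and we claim no faster algorithm for a single fixed game.

## 2. Sequential games

This section fixes notation and records an identity satisfied by the plays of any game tree.

2.1. **Preliminaries.** A game is a finite tree with leaf set $Z$, where $N=|Z|\ge2$. Each internal node belongs to the first player, the second player or chance. A *pure strategy* selects one child at each node of its owner. Each player is restricted to a nonempty compact convex set of mixtures of pure strategies.

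For a mixed strategy of the first player, let $x_z$ be the probability that it selects all of her edges on the path to $z$. Define $y_z$ similarly, and let $c_z$ be the product of the chance probabilities on this path. The admissible vectors $x$ and $y$ form compact convex sets $Q_1,Q_2\subseteq[0,1]^Z$. The *play* of $(x,y)$ is the distribution $p(x,y)$ of the leaf that is reached. Thus

$$p(x,y)_z=c_zx_zy_z,\qquad \sum_{z\in Z}c_zx_zy_z=1\quad\text{for all }(x,y)\in Q_1\times Q_2. \tag{1}$$

**Example 1.** Allow all mixtures of the pure strategies that respect given information sets. Under perfect recall, $Q_1$ and $Q_2$ are the realization polytopes of [19], called *complexes* in [9], written in leaf coordinates. We then denote the two sets of sequences by $S_1$ and $S_2$. The model also covers mixed strategies under imperfect recall, teams with a shared correlation device, and convex restrictions such as abstractions. □

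For payoffs $u\in\mathbb R^Z$ to the first player, the *value* is

$$V(u)=\max_{x\in Q_1}\min_{y\in Q_2}\langle u,p(x,y)\rangle .$$

A pair $(x,y)$ is an *$\epsilon$-equilibrium* if $\langle u,p(a,y)-p(x,b)\rangle\le\epsilon$ for all $(a,b)\in Q_1\times Q_2$. In that case $x$ is *$\epsilon$-minimax*, meaning that it guarantees $V(u)-\epsilon$.

An *$\epsilon$-selection* assigns an $\epsilon$-equilibrium to every $u\in\mathbb R^Z$. It is *$L$-stable* if its play $P(u)$ satisfies

$$\|P(u)-P(u')\|_1\le L\|u-u'\|_\infty\quad\text{for all }u,u'\in\mathbb R^Z.$$

Throughout, including in the lower bounds, maps are defined on all of $\mathbb R^Z$. The product $L\epsilon$ is unchanged by rescaling the payoffs, and it is our measure of quality.

2.2. **Crossed plays.** For distributions $P,R$ on $Z$, let $h(P,R)=\|\sqrt P-\sqrt R\|_2$ and $\mathrm{KL}(R\|P)=\sum_zR_z\ln(R_z/P_z)$. We use the standard inequalities

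$$\|P-R\|_1\le2h(P,R),\qquad \mathrm{KL}(R\|P)\ge h(P,R)^2,\qquad (r-s)\ln\frac rs\ge4(\sqrt r-\sqrt s)^2. \tag{2}$$

The last one, for $r,s>0$, says that the logarithmic mean of $\sqrt r$ and $\sqrt s$ is at most their arithmetic mean.

Given two profiles $(x,y)$ and $(x',y')$, put

$$P=p(x,y),\quad P'=p(x',y'),\quad R_1=p(x',y),\quad R_2=p(x,y').$$

By (1) we have $PP'=R_1R_2$ coordinatewise. Since $h(P,P')^2=2-2\sum_z\sqrt{P_zP'_z}$, it follows that

$$h(P,P')=h(R_1,R_2). \tag{3}$$

For communication protocols, this is the cut-and-paste lemma of Bar-Yossef, Jayram, Kumar and Sivakumar [1].

## 3. Smoothing techniques

The approach of [14, 9] chooses a prox function for each player and solves

$$\max_{x\in Q_1}\min_{y\in Q_2}\ \big\{\langle u,p(x,y)\rangle-d_1(x)+d_2(y)\big\}, \tag{4}$$

where we have absorbed the smoothing parameters into $d_1$ and $d_2$. For matrix games, scaled entropies give an $O(\ln N/\epsilon)$-stable $\epsilon$-selection. A single observed move rules this out for every choice of $d_1$ and $d_2$.

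**Example 2.** The second player chooses $j\in\{1,\dots,n\}$, where $n\ge2$. The first player sees $j$ and chooses a sign $\sigma$. There are $N=2n$ leaves, whose payoffs we write as $b_j+a_j\sigma$. Identify the first player's strategy with its vector $\xi\in[-1,1]^n$ of expected signs. The expected payoff is $\sum_jy_j(b_j+a_j\xi_j)$, where $y$ lies in the simplex. □

**Theorem 3.1.** *In the game of Example 2, let $d_1$ and $d_2$ be continuous and strictly convex. If the saddle point of (4) is an $L$-stable $\epsilon$-selection, then $L\ge N/(1024\,\epsilon)$.*

*Proof.* Take any $\xi\in[-\frac12,\frac12]^n$, any positive $y$, and subgradients $g\in\partial d_1(\xi)$ and $f\in\partial d_2(y)$. For the payoffs

$$a_j=g_j/y_j,\qquad b_j=-a_j\xi_j-f_j, \tag{5}$$

the unique saddle point of (4) is $(\xi,y)$. A best response gains $\sum_j(|g_j|-g_j\xi_j)\ge\|g\|_1/2$ for the first player. Hence $\|g\|_1\le2\epsilon$.

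Put $\kappa=2\epsilon/n$. Integrating over $[-\frac12,\frac12]^n$ gives an index $i$ with $\int|\partial_id_1|\le\kappa$. By Fubini's theorem, $d_1$ has total variation at most $\kappa$ on some segment that crosses this cube parallel to $e_i$. Let $\xi$ be its midpoint. Then $\xi_i=0$ and $d_1(\xi\pm e_i/2)\le d_1(\xi)+\kappa$, so $|g_i|\le2\kappa$. Choose a positive $y$ with $y_i=\frac12$ and use the payoffs (5). Then $|a_i|\le4\kappa$.

Now increase $a_i$ by $\alpha=16\kappa$. Let $\Phi$ and $\Phi'$ be the old and new objectives in (4), and let $(\xi',y')$ be the new saddle point. The saddle inequalities give

$$\Phi'(\xi',y')\le\Phi'(\xi',y)\le\Phi(\xi,y)+\tfrac12\alpha\xi_i',$$

$$\Phi'(\xi',y')\ge\Phi'(\xi+e_i/2,y')\ge\Phi(\xi,y)+\tfrac12y_i'(a_i+\alpha)-\kappa .$$

Therefore $\xi_i'\ge\frac34y_i'-\frac18$. On the two leaves below $i$, the plays differ in $\ell_1$ by at least $\max\{|y_i'-\frac12|,\ |y_i'\xi_i'|\}$. The first entry exceeds $\frac1{16}$ if $y_i'<\frac25$, and the second does otherwise. Thus $L\ge1/(16\alpha)=n/(512\,\epsilon)$. □

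## 4. A smoothing for the whole game

In this section we use one regularizer for both players. The proofs need only that $c\in[0,1]^Z$, that $Q_1,Q_2\subseteq[0,1]^Z$ are nonempty, compact and convex, and that (1) holds.

4.1. **Perturbing the payoffs.** With the convention that terms with $p(x,y)_z=0$ vanish, define

$$E_1(x,y)=\sum_zp(x,y)_z\ln\frac1{x_z},\qquad E_2(x,y)=\sum_zp(x,y)_z\ln\frac1{y_z}.$$

Both functions are continuous and nonnegative. The first is concave in $x$ and linear in $y$, and the second is linear in $x$ and concave in $y$. Let $D_i=\max E_i$ and $D=D_1+D_2$. For $\mu>0$, put

$$F_u(x,y)=\langle u,p(x,y)\rangle+\mu E_1(x,y)-\mu E_2(x,y),\qquad V_\mu(u)=\max_{x\in Q_1}\min_{y\in Q_2}F_u(x,y).$$

Since $F_u$ is continuous and concave-convex, it has a saddle point. The following is our main result.

**Theorem 4.1.** *We have $D\le2\ln N$, and the following hold for all $\mu>0$ and $u,\delta\in\mathbb R^Z$.*

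(i) *Every saddle point of $F_u$ is a $\mu D$-equilibrium, and $-\mu D_2\le V_\mu(u)-V(u)\le\mu D_1$.*

(ii) *All saddle points of $F_u$ have the same play $P_\mu(u)$, and $P_\mu(u)=\nabla V_\mu(u)$.*

(iii) *The play satisfies*
$$\|P_\mu(u+\delta)-P_\mu(u)\|_1\le2h\big(P_\mu(u+\delta),P_\mu(u)\big)\le\frac{\|\delta\|_\infty}{\mu}.$$

(iv) *If $\|\delta\|_\infty\le\mu$, then the error on the path of play is enough to bound the change:*
$$\|P_\mu(u+\delta)-P_\mu(u)\|_1\le\frac{1.3}{\mu}\Big(\sum_zP_\mu(u)_z\,\delta_z^2\Big)^{1/2}.$$

*In particular, $\mu=\epsilon/(2\ln N)$ gives a $(2\ln N)/\epsilon$-stable $\epsilon$-selection.*

We deduce the theorem from three lemmas. The first bounds the bias, the second concerns one equilibrium, and the third compares two.

**Lemma 4.2.** *We have $D_1,D_2\le\ln N$, and part (i) holds.*

**Lemma 4.3.** *Let $(x,y)$ be a saddle point of $F_u$, with play $P$. For all $a\in Q_1$ and $b\in Q_2$,*

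$$F_u(x,b)-F_u(a,y)\ge\mu\,\mathrm{KL}\big(p(a,y)\|P\big)+\mu\,\mathrm{KL}\big(p(x,b)\|P\big).$$

**Lemma 4.4.** *Let $(x,y)$ and $(x',y')$ be saddle points of $F_u$ and $F_{u+\delta}$. In the notation of Section 2.2,*

$$4\mu\,h(R_1,R_2)^2\le\langle\delta,R_1-R_2\rangle, \tag{6}$$

*and $h(R_i,P)^2\le2\|\delta\|_\infty/\mu$ for $i=1,2$.*

An example relates the construction to lifting. The proofs follow it.

**Example 3.** Assume perfect recall. For an information set $I$ of the first player, let $\sigma_I$ be the sequence leading to it, and let $w_I(y)$ be the sum over its nodes of the reach probability contributed by chance and the opponent. Expanding $\ln x_z$ along the path to $z$ gives

$$-E_1(x,y)=\sum_Iw_I(y)\sum_{a\text{ a choice at }I}x(\sigma_Ia)\ln\frac{x(\sigma_Ia)}{x(\sigma_I)}.$$

Up to normalizing terms, this is the lifted entropy of [9] with its constant weights replaced by $w_I(y)$. In the game of Example 2,

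$$V_\mu(u)=-\mu\ln\sum_j\Big(\sum_{\sigma}e^{u(j,\sigma)/\mu}\Big)^{-1}.$$

With imperfect information such a recursion is unavailable in general, because a change at one leaf alters beliefs in other branches. □

*Proof of Lemma 4.2.* Since $x_z,y_z\ge p(x,y)_z$, each $E_i$ is at most the entropy of the play, which is at most $\ln N$. For every profile,

$$-\mu D_2\le F_u(x,y)-\langle u,p(x,y)\rangle\le\mu D_1.$$

This bounds $V_\mu-V$. At a saddle point, combining it with $F_u(a,y)\le F_u(x,b)$ gives $\langle u,p(a,y)-p(x,b)\rangle\le\mu D$. □

*Proof of Lemma 4.3.* We apply Csiszár's Pythagorean argument [4] to each player. Fix $y$, and discard the leaves with $c_zy_z=0$. Then $F_u(a,y)=G(p(a,y))$, where

$$G(R)=\sum_zR_z(g_z-\mu\ln R_z),\qquad g_z=u_z+\mu\ln(c_zy_z^2).$$

The play $P$ maximizes $G$ over the convex set $\{p(a,y):a\in Q_1\}$. Let $R$ belong to this set. If $R_z>0=P_z$ for some $z$, then the derivative of $G$ at $P$ towards $R$ is $+\infty$, which is impossible. The derivative therefore equals $\sum_z(R_z-P_z)(g_z-\mu\ln P_z)$, and it is nonpositive. Consequently

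$$G(P)-G(R)=\mu\,\mathrm{KL}(R\|P)-\sum_z(R_z-P_z)(g_z-\mu\ln P_z)\ge\mu\,\mathrm{KL}(R\|P).$$

This bounds $F_u(x,y)-F_u(a,y)$ from below. The symmetric argument bounds $F_u(x,b)-F_u(x,y)$. Add the two bounds. □

*Proof of Lemma 4.4.* Apply Lemma 4.3 at each saddle point, with the other as the deviation:

$$F_u(x,y')-F_u(x',y)\ge\mu\,\mathrm{KL}(R_1\|P)+\mu\,\mathrm{KL}(R_2\|P),$$

$$F_{u+\delta}(x',y)-F_{u+\delta}(x,y')\ge\mu\,\mathrm{KL}(R_1\|P')+\mu\,\mathrm{KL}(R_2\|P').$$

When these are added, the regularizers on the left cancel, leaving

$$\langle\delta,R_1-R_2\rangle\ge\mu\sum_{i=1}^2\big[\mathrm{KL}(R_i\|P)+\mathrm{KL}(R_i\|P')\big]. \tag{7}$$

The left side is at most $2\|\delta\|_\infty$, which gives the bound on $h(R_i,P)$ by (2).

All four divergences are finite, so each $R_i$ is supported within the support of $PP'=R_1R_2$. Hence $R_1$ and $R_2$ have the same support. On this support, the sum in (7) equals

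$$\sum_z\Big[R_{1,z}\ln\frac{R_{1,z}^2}{P_zP'_z}+R_{2,z}\ln\frac{R_{2,z}^2}{P_zP'_z}\Big]=\sum_z(R_{1,z}-R_{2,z})\ln\frac{R_{1,z}}{R_{2,z}}.$$

By (2), this is at least $4h(R_1,R_2)^2$. □

*Proof of Theorem 4.1.* Lemma 4.2 gives part (i) and the bound on $D$. In the setting of Lemma 4.4, let $\rho$ be the common value in (3). By (6) and (2),

$$4\mu\rho^2\le\|\delta\|_\infty\|R_1-R_2\|_1\le2\rho\|\delta\|_\infty.$$

Thus $2h(P,P')\le\|\delta\|_\infty/\mu$. Taking $\delta=0$ shows that the play is unique, and (iii) follows.

For the gradient, the saddle inequalities give

$$V_\mu(u)+\langle\delta,R_2\rangle\le F_{u+\delta}(x,y')\le V_\mu(u+\delta)\le F_{u+\delta}(x',y)\le V_\mu(u)+\langle\delta,R_1\rangle .$$

By Lemma 4.4, both $R_1$ and $R_2$ tend to $P$ as $\delta\to0$. This proves (ii).

For (iv), put $q(t)=\sqrt{P_\mu(u+t\delta)}$ and $m(t)=\|\delta q(t)\|_2^2$, with products taken coordinatewise. By (iii), $q$ is Lipschitz. Apply (6) to the payoffs $u+t\delta$ and $u+(t+s)\delta$, and use (3) and the Cauchy–Schwarz inequality. This gives

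$$4\mu\|q(t+s)-q(t)\|_2\le|s|\,\big\|\delta(\sqrt{R_1}+\sqrt{R_2})\big\|_2 .$$

Letting $s\to0$ yields $\|\dot q\|_2\le\sqrt m/(2\mu)$ almost everywhere. Hence $\dot m\le2\|\delta\|_\infty\sqrt m\,\|\dot q\|_2\le m$, and so $m(t)\le e^tm(0)$. Integrating the bound on $\dot q$ gives

$$2\|q(1)-q(0)\|_2\le2(\sqrt e-1)\sqrt{m(0)}/\mu\le1.3\sqrt{m(0)}/\mu .$$

The first inequality in (2) completes the proof. □

**Remark 4.5.** Exact solutions are not needed. Suppose that $(a,b)$ has duality gap at most $\gamma$ for $F_u$, and let $(x,y)$ be a saddle point. By (3), the triangle inequality and Lemma 4.3,

$$h\big(p(a,b),P_\mu(u)\big)=h\big(p(a,y),p(x,b)\big)\le\sqrt{2\gamma/\mu}.$$

Also, regularizing towards positive reference strategies $x^\circ,y^\circ$, as in [15, 16], only adds the fixed vector $\mu\ln(x^\circ/y^\circ)$ to $u$. Parts (ii)–(iv) therefore hold for that regularization as well.

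4.2. **Perturbing the chance moves.** The play is also stable under changes in the chance probabilities, and in particular in the prior on the players' private information.

**Theorem 4.6.** *Let $c,c'\in[0,1]^Z$ both satisfy (1) for the same $Q_1,Q_2$, with play maps $p$ and $p'$. Suppose that $\eta=\max_{x,y}h(p(x,y),p'(x,y))>0$. If $\|u\|_\infty\le B$, then the smoothed plays $P$ and $P'$ of the two games satisfy*

$$h(P,P')\le\eta\Big(17+\frac{8B}\mu+8\ln\frac N{\eta^2}\Big).$$

*Proof.* Write $F_u(x,y)=\sum_zc_z\varphi_z(x_z,y_z)$, where $\varphi_z(a,b)=ab(u_z-\mu\ln a+\mu\ln b)$. Put $\psi(r)=\sqrt r\,(B+2\mu+\mu\ln(1/r))$. Differentiation shows that $\psi^2$ is increasing and concave on $[0,1]$.

With one argument held fixed, the derivative of $\varphi_z$ with respect to $\sqrt{ab}$ is $2\sqrt{ab}\,(u_z-\mu\ln a+\mu\ln b\mp\mu)$. Its absolute value is at most $2\psi(ab)$. Thus, if two pairs share an argument and have products $r$ and $s$, their values under $\varphi_z$ differ by at most

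$$2|\sqrt r-\sqrt s|\,\big(\psi(r)^2+\psi(s)^2\big)^{1/2}. \tag{8}$$

Let $e_z=|\sqrt{c_z}-\sqrt{c_z'}|\le1$ and $\Lambda=B+2\mu+\mu\ln(N/\eta^2)$. Every profile satisfies $\sum_ze_z^2x_zy_z\le\eta^2\le2\le N$. By Jensen's inequality,

$$\sum_ze_z^2\,\psi(x_zy_z)^2\le\sum_z\psi(e_z^2x_zy_z)^2\le N\psi(\eta^2/N)^2=\eta^2\Lambda^2. \tag{9}$$

Let $(x,y)$ and $(x',y')$ be saddle points of the two games. Let $\rho_1,\rho_2$ be the distances $h$ from $P$ to $p(x',y)$ and $p(x,y')$. Let $\rho_3,\rho_4$ be the distances from $P'$ to $p'(x',y)$ and $p'(x,y')$. Adding the two instances of Lemma 4.3 gives

$$\mu\sum_{i=1}^4\rho_i^2\le\sum_ze_z\big(\sqrt{c_z}+\sqrt{c'_z}\big)\,\big|\varphi_z(x_z',y_z)-\varphi_z(x_z,y_z')\big|.$$

In the terms containing $\sqrt{c_z}$, split the difference at $\varphi_z(x_z,y_z)$. In those containing $\sqrt{c_z'}$, split it at $\varphi_z(x_z',y_z')$. By (8), Cauchy–Schwarz and (9), the right side is at most $2\sqrt2\,\eta\Lambda\sum_i\rho_i$. Hence $(\sum_i\rho_i^2)^{1/2}\le4\sqrt2\,\eta\Lambda/\mu$. Finally, $h(P,P')\le\rho_1+\eta+\rho_3\le\eta(1+8\Lambda/\mu)$. □

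## 5. Complexity results

We first apply Theorem 4.1 to uniform games, to changing payoffs and to general-sum games. We then prove that it cannot be strengthened in three directions.

5.1. **Uniform games.** The constant $D$ can be bounded without reference to the number of leaves.

**Corollary 5.1.** *Suppose that player $i$ moves at most $t_i$ times on each path, with at most $n_i$ choices at each move. Then there is a $(t_1\ln n_1+t_2\ln n_2)/\epsilon$-stable $\epsilon$-selection.*

*Proof.* Extend the notation $x_z$ to internal nodes. Then $\ln(1/x_z)$ is the sum of $\ln(x_v/x_w)$ over the first player's edges $(v,w)$ on the path to $z$. Given that the play reaches $v$, it moves to $w$ with probability $x_w/x_v$. Each term therefore has conditional expectation at most $\ln n_1$, and $D_1\le t_1\ln n_1$. The same argument applies to $D_2$. □

For the uniform complexes of type $\mathcal Q(n,k,b,t)$ in [9], this bound involves neither $k$ nor $b$.

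5.2. **Changing payoffs.** Cardoso, Abernethy, Wang and Xu [2] posed the following problem. In round $s$ one chooses a profile $(x^s,y^s)$, and an adversary then reveals payoffs $u^s\in[-1,1]^Z$. The total payoff should be close to the value of the summed game. For matrix games they obtain error $O((\ln T+\ln N)\sqrt T)$ after $T$ rounds.

**Corollary 5.2.** *In any game of Section 2.1, let $\mu=\frac12\sqrt{T/\ln N}$ and $U^s=u^1+\dots+u^s$. If $(x^s,y^s)$ is a saddle point of $F_{U^{s-1}}$ for each $s$, then*

$$\Big|\sum_{s=1}^T\langle u^s,p(x^s,y^s)\rangle-V(U^T)\Big|\le2\sqrt{T\ln N}.$$

*Proof.* By parts (ii) and (iii), the payoff in round $s$ is within $1/(2\mu)$ of $V_\mu(U^s)-V_\mu(U^{s-1})$. By part (i), $V_\mu(U^T)-V_\mu(0)$ is within $\mu D$ of $V(U^T)$. The total error is at most $T/(2\mu)+2\mu\ln N$. □

For $T\ge\ln N$ this order is optimal in the worst case, since the problem contains prediction with $N$ experts [3]. The procedure chooses both strategies, so the corollary is not a bound on individual regret.

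**Remark 5.3.** Suppose that $u$ is the average of $M$ individual reports in $[-1,1]^Z$. Replacing one report moves the smoothed play by at most $\rho=1/(\mu M)$ in the distance $h$. For every set $A$ of leaves we have $\sqrt{P(A)}\le\sqrt{P'(A)}+\rho$. Hence, for every $\alpha>0$,

$$P(A)\le e^\alpha P'(A)+(1+1/\alpha)\rho^2.$$

With $\mu=\epsilon/(2\ln N)$, one sampled play of an $\epsilon$-equilibrium is thus differentially private with parameters $\alpha$ and $(1+1/\alpha)(2\ln N/(\epsilon M))^2$.

5.3. **General-sum games.** Consider a game with $m$ players, perfect recall, $N$ leaves and at least two choices at each decision node. Its payoffs are $u=(u^1,\dots,u^m)$.

A mediator draws a profile of pure strategies from a distribution $\pi$. Each player learns her recommended move on reaching an information set, and receives no further recommendations once she disobeys. We call $\pi$ an *$\epsilon$-extensive-form correlated equilibrium* [20] if no player has a deviation plan that gains more than $\epsilon$ in total expected payoff. Its play is the distribution of the leaf when everyone obeys.

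**Theorem 5.4.** *In such a game one can assign to every $u$ an $\epsilon$-extensive-form correlated equilibrium whose play is $8\ln(4mN^2)/\epsilon$-Lipschitz from $\ell_\infty$ to $\ell_1$.*

*Proof.* Following the idea of [8, 21], we let the mediator play a zero-sum game against a deviator. The deviator names a player $i$, and a fair coin is tossed.

- On heads, the mediator's profile is followed, and the mediator receives $u^i_z$.
- On tails, the deviator controls player $i$ and receives her recommendations. The others obey, and the mediator receives $-u^i_z$.

In the tree of this game, the mediator moves only when a recommendation is issued. She is restricted to mixtures $\pi$ of pure profiles of the original game, which Section 2.1 permits. The deviator mixes over pairs consisting of a player and a deviation plan.

A leaf is determined by $i$, the coin, the original leaf, and the refused recommendation, if there is one. At most $2N$ edges leave the original decision nodes. The new tree therefore has $N^*\le mN(2+2N)\le4mN^2$ leaves.

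The mediator's expected payoff is minus half the deviator's gain. The value is zero, since the deviator can obey and the mediator can use a Nash equilibrium. Apply Theorem 4.1 with $\mu=\epsilon/(4\ln N^*)$. Then no deviation gains more than $2\mu D\le\epsilon$. The probability of an original leaf under $\pi$ is twice the probability of heads together with that leaf. The play of $\pi$ is therefore $2/\mu$-Lipschitz. □

5.4. **The logarithm is necessary.** This is already true for one player, where bounds of this order are known; see [5]. We include a short proof.

**Proposition 5.5.** *Let $V(u)=\max_zu_z$, with $N\ge4$, and put $\ell=\lfloor\log_2N\rfloor$. If $|W-V|\le\epsilon$ on $\mathbb R^Z$ and $\nabla W$ is $L$-Lipschitz from $\ell_\infty$ to $\ell_1$, then $L\ge\ell/(4\epsilon)$. Every $L$-stable $\epsilon$-selection has $L\ge(\ell-1)/(16\epsilon)$.*

*Proof.* Label $2^\ell$ leaves by $z\in\{\pm1\}^\ell$, and give the others payoff zero. Put $u_z=\alpha\sum_j\sigma_jz_j$, with independent random signs $\sigma_j$. Then $V(u)=\alpha\ell$, while adding the terms one at a time gives $\mathbb EW(u)\le W(0)+L\ell\alpha^2/2$. Taking $\alpha=4\epsilon/\ell$ proves the first claim.

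For the second, average the selection over permutations of the leaves, so that it commutes with them. This preserves accuracy and stability. Form levels $0,\dots,\ell-1$, putting $2^j$ leaves in level $j\le\ell-2$ and all remaining leaves in the last level. Give level $j$ the payoff $-j\alpha$, where $\alpha=4\epsilon/(\ell-1)$. The selected distribution is constant on levels. Let $m_j$ be the mass of level $j$. Accuracy gives $m_{\ell-1}\le\frac14$.

For all even $j\le\ell-2$ simultaneously, swap level $j$ with a subset of level $j+1$ of the same size. The payoffs move by at most $\alpha$, and the distribution moves by at least $2\sum_{j\text{ even}}(m_j-m_{j+1}/2)$. Repeat for odd $j$ and add. We obtain $L\alpha\ge1-m_{\ell-1}-\frac12\ge\frac14$. □

5.5. **Strategies and higher derivatives.** Theorem 4.1 controls what happens when the selected strategies meet each other. One could ask instead for stability against every opponent, as measured by

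$$\operatorname{dist}(x,x')=\max_{y\in Q_2}\|p(x,y)-p(x',y)\|_1 .$$

One could also ask for third derivatives of order $(\ln N/\epsilon)^2$, which log-sum-exp has. A single family of games excludes both.

**Example 4.** Let $n\ge16$ be a power of 4. Let $H$ be the $n\times n$ Kronecker power of $J-2I$, where $J$ is the $4\times4$ matrix of ones. Its entries are $\pm1$, its rows are orthogonal, and $H\mathbf 1=\sqrt n\,\mathbf 1$. In particular, $\|Hv\|_\infty\ge\|v\|_2$ for every $v$.

The second player either chooses an index $j$ himself, or chooses a row $i$ and a sign $\tau$ and lets chance draw $j$ uniformly. The first player sees only $j$ and chooses a sign $\sigma$. This game has perfect recall, with $|S_2|=3n+1$ and $N=4n^2+2n$.

For $\lambda>0$ and $\theta\in\mathbb R^n$, let the payoff be zero if the second player chose $j$, and $\lambda\tau(H_{ij}\sigma-(H\theta)_i/n)$ otherwise. A unit change in one coordinate of $\theta$ moves the payoffs by $\lambda/n$ in $\ell_\infty$. A strategy with expected signs $\xi\in[-1,1]^n$ guarantees exactly

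$$-\frac\lambda n\|H(\xi-\theta)\|_\infty. \tag{10}$$

Since the second player can choose $j$, we have $\operatorname{dist}(\xi,\xi')\ge\|\xi-\xi'\|_\infty$. □

**Theorem 5.6.** *Every two-player zero-sum game with perfect recall has a map from $\mathbb R^Z$ to $\epsilon$-minimax strategies of the first player that is $6\sqrt{|S_2|}\ln(2N)/\epsilon$-Lipschitz from $\ell_\infty$ to $\operatorname{dist}$. In Example 4, every such map has Lipschitz constant at least $\sqrt n/(4\epsilon)$.*

*Proof.* For each sequence of the second player, take a pure strategy that plays it, and let $y^\circ$ be the average of these strategies. Then $y\le|S_2|\,y^\circ$ for every $y\in Q_2$.

On two copies of $Z$, use the chance vector $(c/2,\,cy^\circ/2)$, the strategies $(x,x)$ and $(y,\mathbf 1)$, and the payoffs $(u,0)$. Condition (1) holds, and expected payoffs are halved. With $\mu=\epsilon/(4\ln(2N))$, Theorem 4.1 therefore selects an $\epsilon$-minimax strategy of the original game. On the second copy, part (iii) gives

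$$\tfrac12\sum_zc_zy^\circ_z\big(\sqrt{x_z}-\sqrt{x'_z}\big)^2\le\frac{\|u-u'\|_\infty^2}{4\mu^2}.$$

By (2), $\operatorname{dist}(x,x')\le\sqrt{2|S_2|}\,\|u-u'\|_\infty/\mu$. This proves the upper bound.

In Example 4, take $\lambda=2\epsilon\sqrt n$ and $\theta\in\{\pm1\}^n$. The value is zero, so (10) forces the selected strategy to satisfy $\|\xi(\theta)-\theta\|_2\le\sqrt n/2$. Thus $\langle\xi(\theta),\theta\rangle\ge n/2$. For uniform $\theta$, some $j$ has $\mathbb E[\theta_j\xi_j(\theta)]\ge\frac12$. Hence, for some $\theta$, flipping $\theta_j$ changes $\xi_j$ by at least 1. This flip moves the payoffs by only $2\lambda/n=4\epsilon/\sqrt n$. □

The last result is in the spirit of the Nemirovski–Semenov obstruction to higher-order smoothing in Hilbert space [13].

**Theorem 5.7.** *In Example 4, let $W$ be three times continuously differentiable, with $|W-V|\le\epsilon$ on $\mathbb R^Z$. If $|\nabla^3W(u)[\delta,\delta,\delta]|\le K\|\delta\|_\infty^3$ for all $u$ and $\delta$, then $K\ge\sqrt n/(600\,\epsilon^2)$.*

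*Proof.* Take $\lambda=30\epsilon\sqrt n$, and regard $V$ and $W$ as functions of $\theta$. Let $\omega$ have independent coordinates, each equal to $\frac{15}{16}$ with probability $\frac1{16}$ and to $-\frac1{16}$ otherwise.

If $\theta=\mathbf 1-\omega$, then $\xi=\theta-\frac1{16}\mathbf 1$ is feasible. By (10), $V\ge-\lambda/(16\sqrt n)$.

If $\theta=\mathbf 1+\omega$, let $X$ count the positive coordinates of $\omega$. Every feasible $\xi$ has $\|\xi-\theta\|_2\ge\frac{15}{16}\sqrt X$. Since $\mathbb EX=n/16\ge1$, Hölder's inequality gives $\mathbb E\sqrt X\ge(\mathbb EX)^{3/2}/(\mathbb EX^2)^{1/2}\ge\sqrt{n/32}$. Therefore

$$\mathbb EV(\mathbf 1-\omega)-\mathbb EV(\mathbf 1+\omega)\ge\frac{\lambda}{\sqrt n}\Big(\frac{15}{16\sqrt{32}}-\frac1{16}\Big)\ge3\epsilon.$$

The corresponding difference for $W$ is at least $\epsilon$.

On the other hand, $\omega_j$ and $-\omega_j$ have the same first two moments, and $\mathbb E|\omega_j|^3\le\frac1{16}$. Replace one coordinate at a time, as in Lindeberg's method, and use Taylor's theorem. The difference for $W$ is then at most

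$$n\cdot2\cdot\frac K6\cdot\frac1{16}\Big(\frac\lambda n\Big)^3\le\frac{600K\epsilon^3}{\sqrt n}.$$

Comparing the two bounds proves the claim. □

**Remark 5.8.** The last two lower bounds use payoffs of size $O(\epsilon\sqrt n)$. For payoffs in $[-1,1]$, they therefore apply when $\epsilon$ is at most a small constant times $n^{-1/2}$. We do not determine the best stability of strategies for bounded payoffs and a fixed $\epsilon$. Theorem 4.1 holds at every scale.

## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, An information statistics approach to data stream and communication complexity, Journal of Computer and System Sciences **68**, 702–732, 2004.

[2] A. R. Cardoso, J. Abernethy, H. Wang and H. Xu, Competing against Nash equilibria in adversarially changing zero-sum games, International Conference on Machine Learning, 2019.

[3] N. Cesa-Bianchi and G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

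[4] I. Csiszár, I-divergence geometry of probability distributions and minimization problems, Annals of Probability **3**, 146–158, 1975.

[5] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis, Optimal approximation-smoothness tradeoffs for soft-max functions, Advances in Neural Information Processing Systems, 2020.

[6] Z. Fan, C. Kroer and G. Farina, On the optimality of dilated entropy and lower bounds for online learning in extensive-form games, Advances in Neural Information Processing Systems, 2024.

[7] G. Farina, C. Kroer and T. Sandholm, Better regularization for sequential decision spaces: fast convergence rates for Nash, correlated, and team equilibria, ACM Conference on Economics and Computation, 2021.

[8] S. Hart and D. Schmeidler, Existence of correlated equilibria, Mathematics of Operations Research **14**, 18–25, 1989.

[9] S. Hoda, A. Gilpin and J. Peña, A gradient-based approach for computing Nash equilibria of large sequential games, manuscript, 2007.

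[10] C. Kroer, K. Waugh, F. Kılınç-Karzan and T. Sandholm, Faster algorithms for extensive-form game solving via improved smoothing functions, Mathematical Programming **179**, 385–417, 2020.

[11] C. K. Ling, F. Fang and J. Z. Kolter, What game are we playing? End-to-end learning in normal and extensive form games, International Joint Conference on Artificial Intelligence, 2018.

[12] M. Liu, G. Farina and A. Ozdaglar, A policy-gradient approach to solving imperfect-information games with best-iterate convergence, International Conference on Learning Representations, 2025.

[13] A. S. Nemirovski and S. M. Semenov, On polynomial approximation of functions on Hilbert space, Mathematics of the USSR-Sbornik **21**, 255–277, 1973.

[14] Y. Nesterov, Smooth minimization of non-smooth functions, Mathematical Programming **103**, 127–152, 2005.

[15] J. Perolat et al., From Poincaré recurrence to convergence in imperfect information games: finding equilibrium via regularization, International Conference on Machine Learning, 2021.

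[16] J. Perolat et al., Mastering the game of Stratego with model-free multiagent reinforcement learning, Science **378**, 990–996, 2022.

[17] S. Sokota, R. D'Orazio, C. K. Ling, D. J. Wu, J. Z. Kolter and N. Brown, Abstracting imperfect information away from two-player zero-sum games, International Conference on Machine Learning, 2023.

[18] A. Soleymani, Z. Fan, L. J. Ratliff, P. Jaillet and G. Farina, Tropical Gaussian anticoncentration: optimal instance-dependent bounds for online learning in extensive-form games, arXiv:2611.11877, 2026.

[19] B. von Stengel, Efficient computation of behavior strategies, Games and Economic Behavior **14**, 220–246, 1996.

[20] B. von Stengel and F. Forges, Extensive-form correlated equilibrium: definition and computational complexity, Mathematics of Operations Research **33**, 1002–1022, 2008.

[21] B. H. Zhang et al., Computing optimal equilibria and mechanisms via learning in zero-sum extensive-form games, Advances in Neural Information Processing Systems, 2023.
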